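# Asymptotic Agreement and Its Speed for Nonadditive Asynchronous Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract—**We study asynchronous algorithms in which $K$ processors with perfect recall iterate a max-norm contraction of modulus $\alpha$. Each update depends continuously, but not necessarily additively, on the processor's conditional expectation of the state. We show that such algorithms converge almost surely, and in mean square under moment and growth conditions. A condition on level sets, which is necessary when the state is unconstrained, makes the limit the common-information equilibrium for every information structure. This extends the agreement theorem of Li and Başar. We then determine how long agreement takes. Suppose that level sets are convex, delays are bounded, every computation becomes known to all within a bounded time, and the updates obey a martingale-type inequality, as best responses in smooth strongly convex games do. If decisions lie in a ball of unit diameter and $\alpha^n<\epsilon<\alpha^{n-1}$, the worst-case number of instants at which the root mean square max-norm distance to the common-information equilibrium exceeds $\epsilon$ is of exact order $K^n$. For additive algorithms it is $O(K)$.**

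## I. Introduction

SUPPOSE that $K$ processors wish to solve a fixed-point equation whose data are random, each being responsible for one component of the solution. Every processor has its own measurements. From time to time it recomputes its component, using possibly outdated values of the other components and its current estimate of the data. The result is passed on, and serves the recipients both as an input and as evidence about the data. Players of a noncooperative game who repeatedly respond to each other's actions form such a system. One would like to know whether the decisions approach those that would be taken on the basis of the common information alone, and how long this takes.

For deterministic max-norm contractions, asynchronous convergence was established by Baudet [1] and Bertsekas [2]. Following Aumann [3], Borkar and Varaiya [4] proved asymptotic agreement for agents who exchange estimates, and Tsitsiklis and Athans [5] did so for teams with a common convex cost. Li and Başar [6] combined the two lines of work and dispensed with the common cost. Their main result [6, Theorem 3] gives almost sure convergence and agreement for the asynchronous distributed algorithm (ADA)

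$$u^i\leftarrow T^i_t(u)+Q^i(E[x|F^i_t]), \tag{1.1}$$

where $T_t$ approaches a contraction and $Q^i$ is continuous and left invertible. The additive form lets a recipient recover the sender's estimate, so that estimation can be analyzed separately. They left open agreement without this form, as well as convergence in mean square.

Later work has concentrated on symmetric or common objectives. Molavi, Eksin, Ribeiro, and Jadbabaie [7] proved asymptotic consensus in symmetric supermodular games on networks. Aaronson [8] showed that agents who exchange scalar estimates agree within $\epsilon$, with high probability, after a number of messages polynomial in $K$ and $1/\epsilon$, whatever the prior. Collina, Goel, Gupta, and Roth [9] obtained polynomial bounds for vector estimates and for actions that maximize a single utility function. These bounds rest on a common descent function, which a general ADA does not have.

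This paper treats ADA's in which decisions and beliefs interact nonadditively. Theorem 1 establishes convergence and gives the condition for agreement. Its sufficiency part adapts the sure-thing argument of Cave [10] and Bacharach [11], in the form given by Geanakoplos [12] for agents with different decision rules.

The main results are Theorems 2 and 3, which hold under the convexity, regularity, and timing assumptions of Section IV. They show that if the deterministic contraction needs $n$ iterations to reach accuracy $\epsilon$, and $\epsilon$ is not a power of $\alpha$, then agreement within $\epsilon$ takes order $K^n$ steps in the worst case. In particular, no bound polynomial in both $K$ and $1/\epsilon$ is possible for this algorithm. We know of no earlier bounds of this kind.

The closest technique we know is in numerical analysis. Feischl [13] and Feischl and Niederkofler [14] bound the squared increments of nested Galerkin solutions in Hilbert space, and the subdivision of time used below is related to that of [14]. Their results do not involve the max-norm, private information, or delays.

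Section II describes the model. Section III deals with convergence and asymptotic agreement. Section IV states the bounds on the speed of agreement and proves the upper bound, and Section V constructs the games that attain it. Concluding remarks and an Appendix follow.

## II. A Model for Nonadditive Distributed Computation

Let $(\Omega,F,P)$ be a complete probability space, and let all $\sigma$-fields contain the null sets. There are $K\ge2$ processors, the $i$th being denoted by $Pi$. Its decision space $U^i$ is a separable Banach space with norm $|\cdot|$, and $U=\prod_iU^i$ carries the max-norm $\|u\|=\max_i|u^i|$. For a real random variable $Z$ we write $\|Z\|_2=(EZ^2)^{1/2}$.

The state $x$ is an integrable random element of a closed convex subset $X$ of a separable Banach space $Y$. For a $\sigma$-field $G$, put
$$\xi(G):=E[x|G]\in X.$$

The information of $Pi$ is an increasing family $\{F^i_t\}_{t\ge0}$. It computes at finite stopping times $0<t^i_1<t^i_2<\cdots$ of this family, which tend to infinity. Its decision $u^i_t$ starts at $u^i_0$ and is held constant between computations. The $k$th computation is

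$$u^i_{t^i_k}=\Psi^i\big(v^i_k,\xi(F^i_{t^i_k})\big)+e^i_k,\qquad v^i_k=\big(u^1_{\tau^{i1}_k},\dots,u^K_{\tau^{iK}_k}\big). \tag{2.1}$$

Here $\Psi^i:U\times X\to U^i$, the random times $\tau^{ij}_k\in[0,t^i_k)$ account for delays, and $e^i_k$ accounts for time variation of the operator or inexact computation. Let $F^i_\infty$ be generated by the fields $F^i_{t^i_k}$, $k\geq 1$. The *common information* at time $t\le\infty$ is $C_t:=\bigcap_iF^i_t$.

The following assumptions hold throughout.

*Assumption A1:* The argument $v^i_k$ is $F^i_{t^i_k}$-measurable. Almost surely, $\tau^{ij}_k\to\infty$ and $|e^i_k|/(1+\|v^i_k\|)\to0$ as $k\to\infty$, for all $i,j$.

*Assumption A2:* The map $\Psi=(\Psi^1,\dots,\Psi^K)$ is continuous, and there is $\alpha\in(0,1)$ such that
$$\|\Psi(u,\xi)-\Psi(v,\xi)\|\le\alpha\|u-v\|\qquad\text{for all }u,v\in U,\ \xi\in X.$$

Thus $\Psi(\cdot,\xi)$ has a unique fixed point $g(\xi)$, which is continuous in $\xi$. It is the equilibrium when all processors hold the belief $\xi$.

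*Remark 2.1:* Algorithm (1.1) is the case $\Psi^i=T^i+Q^i$, with $e^i_k=(T^i_{t^i_k}-T^i)(v^i_k)$. We understand the convergence $T_t\to T$ in [6] as uniform, which is how it is used there in (3.7). Pointwise convergence would not suffice. If $T_k(k-1)=k$ and $T_k=0$ elsewhere on the line, then $T_k\to0$ pointwise, but the iterates starting from $0$ diverge. □

*A Motivating Example 2.1:* Let $\theta$ be a random parameter in a compact metric space $\Theta$. The probability laws on $\Theta$ embed as a compact convex set $X\subset\ell^2$ through $\pi\mapsto(2^{-k}\int f_k\,d\pi)_k$, where $\{f_k\}$ is dense in the unit ball of $C(\Theta)$. If $x$ is the point mass at $\theta$, then $\xi(G)$ is the posterior law of $\theta$. Hence (2.1) allows dependence on the whole posterior.

Now let the $U^i$ be Euclidean spaces, and let player $i$ have a continuous cost $J^i(u,\theta)$ which is $\mu$-strongly convex in $u^i$. Suppose that its gradient $\nabla_iJ^i$ in $u^i$ is continuous, $L$-Lipschitz in $u^i$, and $\alpha\mu$-Lipschitz in the other actions $u^{-i}$ under the max-norm. The best response is

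$$\Psi^i(u,\pi)=\arg\min_w\int J^i(w,u^{-i},\theta)\,\pi(d\theta). \tag{2.2}$$

Strong convexity gives $\mu|\Psi^i(u,\pi)-w|\le|\int\nabla_iJ^i(w,u^{-i},\theta)\,\pi(d\theta)|$ for every $w$. Taking $w=\Psi^i(u',\pi')$ yields A2. The statistic of $\theta$ that a player reveals now depends on the current actions, so estimation cannot be separated from computation. □

*Definition 2.1:* The ADA *converges to an agreement* if $u_t\to g(\xi(C_\infty))$ a.s. □

This is stronger than [6, Definition 2.1], which asks only that the limit be $C_\infty$-measurable. It is the meaning given to agreement in [6, Remark 2.3].

## III. Convergence and Asymptotic Agreement of Nonadditive ADA's

For $u\in U$, let
$$X^i(u):=\{\xi\in X:\Psi^i(u,\xi)=u^i\}$$
be the closed set of beliefs under which $Pi$ would not move from $u$. For a closed set $S\subset X$, let $\operatorname{bar}S$ be the set of means of integrable probability laws on $S$. It contains $S$, and by the Hahn–Banach theorem it equals $S$ when $S$ is convex. The condition for agreement is

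$$\bigcap_i\operatorname{bar}X^i(u)=\bigcap_iX^i(u)\qquad\text{for all }u\in U. \tag{3.1}$$

*Theorem 1:* Let A1 and A2 hold.

a) The ADA converges a.s. to a $C_\infty$-measurable limit. It also converges in mean square if $x$, $u_0$, and $\sup_{i,k}|e^i_k|$ are square integrable and $\|\Psi(0,\xi)\|/(1+|\xi|)$ is bounded.

b) If (3.1) holds, in particular if all the sets $X^i(u)$ are convex, the ADA converges to an agreement.

c) If $X=Y$ and (3.1) fails, there are a state, information fields, and an initial point for which the synchronous algorithm with $e^i_k=0$ does not converge to an agreement. □

We first give a lemma which will be used again in Section IV.

*Lemma 3.1:* Let $G\subset H$ be $\sigma$-fields, let $v$ and $w$ be $G$-measurable, and suppose that $\Psi^i(v,\xi(H))=w$ on an event $A\in G$. Then, a.s. on $A$,
$$\xi(G)\in\operatorname{bar}\{\xi:\Psi^i(v,\xi)=w\}.$$

*Proof:* Let $\nu$ be a regular conditional law of $\xi(H)$ given $G$. Its mean is $\xi(G)$. Since $v$ and $w$ are $G$-measurable, the mass it gives to $\{\xi:\Psi^i(v,\xi)=w\}$ is $P(\Psi^i(v,\xi(H))=w\,|\,G)$. This equals $1$ a.s. on $A$. □

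*Proof of Theorem 1:* a) Conditional expectations of an integrable Banach-valued variable along increasing $\sigma$-fields converge a.s. to the conditional expectation given the limit field [15, ch. 3]. Thus $\xi(F^i_{t^i_k})\to\xi^i:=\xi(F^i_\infty)$.

We now argue pathwise, in the manner of [1], [2]. The map $u\mapsto(\Psi^i(u,\xi^i))_i$ is a contraction; let $u^*$ be its fixed point. Fix $\alpha'\in(\alpha,1)$. By A1, A2, and continuity of $\Psi^i(u^*,\cdot)$, for all large $k$,

$$|u^i_{t^i_k}-u^{*i}|\le\alpha'\|v^i_k-u^*\|+\eta^i_k,\qquad\eta^i_k\to0. \tag{3.2}$$

Choose a time $s$ after which (3.2) holds for every computation, with $\eta^i_k\le1$. A bounded interval contains only finitely many computations. By induction over the computation times, $\|u_t-u^*\|$ never exceeds the larger of $\max_{t\le s}\|u_t-u^*\|$ and $1/(1-\alpha')$.

Hence $\ell:=\limsup_t\|u_t-u^*\|$ is finite. Since $\tau^{ij}_k\to\infty$, (3.2) gives $\ell\le\alpha'\ell$, so $\ell=0$. Also $v^i_k\to u^*$, so $u^*$ is $F^i_\infty$-measurable for every $i$.

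Under the additional conditions, Doob's inequality shows that
$$Z:=\sup_{i,k}\big(|\Psi^i(0,\xi(F^i_{t^i_k}))|+|e^i_k|\big)$$
is square integrable. The same induction gives $\|u_t\|\le\max\{\|u_0\|,Z/(1-\alpha)\}$, and dominated convergence applies.

b) Apply Lemma 3.1 with $G=C_\infty$, $H=F^i_\infty$, $v=u^*$, and $w=u^{*i}$. It shows that $\xi(C_\infty)\in\operatorname{bar}X^i(u^*)$ for every $i$. By (3.1), $\Psi(u^*,\xi(C_\infty))=u^*$, that is, $u^*=g(\xi(C_\infty))$.

c) Choose $u$ and a point $\bar\xi$ in the left side of (3.1) but not in the right side. Let $y^1,\dots,y^K$ be independent, with $y^i\in X^i(u)$ and $Ey^i=\bar\xi$. Put
$$x=\bar\xi+\sum_i(y^i-\bar\xi),\qquad F^i_t=\sigma(y^i),\qquad u_0=u.$$
Then $\xi(F^i_t)=y^i$, so $u_t=u$ for all $t$ and the messages carry no information. By independence, $C_\infty$ is trivial. Thus $\xi(C_\infty)=\bar\xi$, while $g(\bar\xi)\ne u$. □

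*Corollary 1:* Under A1 and A2, suppose that every $\Psi^i(u,\cdot)$ is one-to-one. Then the ADA converges to an agreement, and $\xi(F^i_\infty)=\xi(C_\infty)$ for all $i$. □

Indeed, each $X^i(u)$ has at most one point, and $X^i(u^*)$ contains both beliefs. For $\Psi^i=T^i+Q^i$, this is [6, Theorem 3].

## IV. Speed of Agreement

From now on, $e^i_k=0$ and the times $t^i_k$, $\tau^{ij}_k$ are integers. Define
$$g_t:=g(\xi(C_t)),\qquad d_t:=\|u_t-g_t\|,$$
$$N(\epsilon):=\#\{t=1,2,\dots:\ \|d_t\|_2>\epsilon\}.$$
We count the instants of disagreement because a new measurement may disturb the system arbitrarily late. Agreement within $\epsilon$ first occurs no later than time $N(\epsilon)+1$.

We make three further assumptions.

*Assumption A3:* The sets $\{\xi:\Psi^i(u,\xi)=w\}$ are convex, for all $i,u,w$.

*Assumption A4:* There is $\Lambda\ge1$ with the following property. Let $0=k_0\le\cdots\le k_R$ be integers, let $G_0\subset\cdots\subset G_{k_R}$ be $\sigma$-fields, and let $c$ be a square integrable, $G_0$-measurable element of $U$. Then, for each $i$, the variables $y_k=\Psi^i(c,\xi(G_k))$ satisfy

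$$\sum_{r=1}^RE\max_{k_{r-1}\le k\le k_r}|y_k-y_{k_{r-1}}|^2\le\Lambda E|y_{k_R}-y_0|^2. \tag{4.1}$$

*Assumption A5:* There is an integer $D\ge1$ such that, for every $i$:

i) for each $t\ge D$, $Pi$ computes at least once in $(t-D,t]$, and the last such computation has $\tau^{ij}_k\ge t-D$ for all $j$;

ii) the event that $Pi$ computes at time $t$ and, on this event, the argument and result of the computation, are $C_{t+D}$-measurable.

Assumption A5 permits random schedules. It holds with $D=1$ for the synchronous algorithm in which all results are broadcast.

Assumption A4 concerns a single processor with a frozen input. If $U^i$ is a Hilbert space and $y_k$ is a martingale, it holds with $\Lambda=4$, by Doob's inequality and orthogonality of increments. The next lemma, proved in the Appendix, covers games.

*Lemma 4.1:* The best responses (2.2) satisfy A3, and A4 with $\Lambda=4L^2/\mu^2$. □

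To fix the scale, let $\Delta$ be a positive number such that, for some fixed $c_0\in U$,

$$\Big\|\sup_{t=0,1,\dots}\max\{\|u_t-c_0\|,\|g_t-c_0\|\}\Big\|_2\le\Delta/2. \tag{4.2}$$

Such a number exists under the mean square conditions of Theorem 1 a), because $\|g(\xi)\|\le\|\Psi(0,\xi)\|/(1-\alpha)$. If $u_0$ and the values of $\Psi$ lie in a ball of unit diameter, we may take $\Delta=1$.

The main results of the paper are the following two theorems.

*Theorem 2:* Let A1–A5 and (4.2) hold. For every $\rho\in(\alpha,1)$ and every integer $n\ge1$,

$$N(\rho^n\Delta)<(n+1)DR^n,\qquad R:=\left\lceil\frac{32\Lambda K}{(\rho-\alpha)^2}\right\rceil. \tag{4.3}$$

□

*Theorem 3:* For $\alpha,\gamma\in(0,1)$ there is a constant $B=B(\alpha,\gamma)$ with the following property. For all $n\ge1$ and $K\ge B$, there is a $K$-player game of the type in Example 2.1 whose synchronous broadcast algorithm satisfies, with probability one,

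$$d_t\ge\gamma^n\alpha^{n-1}\qquad\text{for all integers }1\le t\le(K/B)^n. \tag{4.4}$$

The game has scalar actions, $L=\mu=1$, finite $\Theta$, and private measurements at time $0$ only. The initial actions and all best responses lie in an interval of length $1$. □

Together they determine the worst case.

*Corollary 2:* Fix $\alpha\in(0,1)$, $\Lambda\ge4$, and $D\ge1$. Let $N^*(K,\epsilon)$ be the supremum of $N(\epsilon)$ over all $K$-processor ADA's that satisfy A1–A5 with these constants and (4.2) with $\Delta=1$.

a) If $\alpha^n<\epsilon<\alpha^{n-1}$ for an integer $n\geq1$, there are positive constants $B_1,B_2$, independent of $K$, such that for all large $K$,
$$B_1K^n\le N^*(K,\epsilon)\le B_2K^n.$$

b) As $K\to\infty$ and $\epsilon\to0$ in any manner,
$$\log N^*(K,\epsilon)=(1+o(1))\,\frac{\log K\,\log(1/\epsilon)}{\log(1/\alpha)}.$$

*Proof:* By Lemma 4.1, the games of Theorem 3 belong to the class. For a), take $\rho=\epsilon^{1/n}$ in (4.3), and take $\gamma$ with $\gamma^n\alpha^{n-1}>\epsilon$ in (4.4).

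For b), fix $\rho$ and $\gamma$. Use (4.3) with the least $n$ such that $\rho^n\le\epsilon$, and (4.4) with the largest $n$ such that $(\gamma\alpha)^n>\epsilon$. All limit points of $\log N^*/(\log K\log(1/\epsilon))$ then lie between $1/\log(1/(\gamma\alpha))$ and $1/\log(1/\rho)$. Let $\gamma\uparrow1$ and $\rho\downarrow\alpha$. □

We turn to the proof of Theorem 2. The idea is to confine the algorithm and the equilibrium to smaller and smaller balls, over shorter and shorter periods.

For an integer interval $I=[s,s']$, an integer $j\ge0$, and a random center $c$, let
$$W_j(c,I):=\max\Big\{\max_{s\le t\le s'}\|g_t-c\|,\ \max_{s+jD\le t\le s'-D}\|u_t-c\|\Big\},$$
where an empty maximum is zero. Call $c$ *admissible for* $I$ if it is square integrable and $C_s$-measurable. In that case $W_j(c,I)$ is square integrable, by (4.2).

*Lemma 4.2:* Under the hypotheses of Theorem 2, let $I=[s_0,s_R]$ be divided into intervals $I_r=[s_{r-1},s_r]$, $1\le r\le R$, each of length at least $D$. Let $c$ be admissible for $I$, and let $j\geq0$. Then there are an index $r$ and a center $c'$, admissible for $I_r$, such that
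$$\|W_{j+1}(c',I_r)\|_2\le\rho\,\|W_j(c,I)\|_2.$$

*Proof:* Write $W=W_j(c,I)$ and $G^i_t:=F^i_t\cap C_{t+D}$. These fields increase with $t$, and
$$C_t\subset G^i_t\subset C_{t+D}.$$

Consider the event that $Pi$ computes at time $t$, and denote the argument by $v$. On this event $u^i_t=\Psi^i(v,\xi(F^i_t))$, because the computation times are stopping times. The event, the argument, and the result are $F^i_t$-measurable, and hence $G^i_t$-measurable by A5 ii). Lemma 3.1 and A3 therefore give

$$u^i_t=\Psi^i(v,\xi(G^i_t))\qquad\text{a.s. on this event.} \tag{4.5}$$

Define
$$O_r:=\max_i\max_G\big|\Psi^i(c,\xi(G))-\Psi^i(c,\xi(C_{s_{r-1}}))\big|,$$
where $G$ ranges over the fields $C_t$, $t\in I_r$, and $G^i_t$, $s_{r-1}\le t\le s_r-D$. For each $i$, apply A4 to the chain $C_{s_0}\subset C_{s_0+1}\subset\cdots\subset C_{s_R}$ and to the chain
$$C_{s_0}\subset G^i_{s_0}\subset\cdots\subset G^i_{s_1-D}\subset C_{s_1}\subset G^i_{s_1}\subset\cdots\subset C_{s_R},$$
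both being cut at the fields $C_{s_r}$. Adding the $2K$ inequalities yields

$$\sum_rEO_r^2\le2\Lambda K\,E\big\|\Psi(c,\xi(C_{s_R}))-\Psi(c,\xi(C_{s_0}))\big\|^2. \tag{4.6}$$

Since $g_t=\Psi(g_t,\xi(C_t))$, we have for $t\in I$

$$\|\Psi(c,\xi(C_t))-c\|\le(1+\alpha)\|g_t-c\|\le2W. \tag{4.7}$$

The right side of (4.6) is thus at most $32\Lambda K\,EW^2$. Consequently, some $r$ satisfies

$$\|O_r\|_2\le(32\Lambda K/R)^{1/2}\|W\|_2\le(\rho-\alpha)\|W\|_2. \tag{4.8}$$

For this $r$, put $c':=\Psi(c,\xi(C_{s_{r-1}}))$. It is admissible for $I_r$ by (4.7).

For $t\in I_r$, comparing $g_t$ with $\Psi(c,\xi(C_t))$ gives $\|g_t-c'\|\le\alpha W+O_r$.

Next let $s_{r-1}+(j+1)D\le t\le s_r-D$. By A5 i), $u^i_t$ was computed at some time $t'\in[s_{r-1},s_r-D]$, from an argument $v$ whose components date from $[t-D,t)\subset[s_0+jD,s_R-D]$. Hence $\|v-c\|\le W$. By (4.5),
$$|u^i_t-c'^i|\le\big|\Psi^i(v,\xi(G^i_{t'}))-\Psi^i(c,\xi(G^i_{t'}))\big|+O_r\le\alpha W+O_r.$$
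We have shown that

$$W_{j+1}(c',I_r)\le\alpha W+O_r\qquad\text{a.s.}, \tag{4.9}$$

and (4.8) completes the proof. □

*Proof of Theorem 2:* Suppose that at least $(n+1)DR^n$ instants satisfy $\|d_t\|_2>\rho^n\Delta$. For $1\le k\le R^n$, let $t_k$ be the $k(n+1)D$th smallest of them. Put $p_0=0$ and $p_k=t_k+D$. Then

$$p_{k-1}+nD\le t_k=p_k-D. \tag{4.10}$$

Start with $I=[p_0,p_{R^n}]$, for which $\|W_0(c_0,I)\|_2\le\Delta/2$. Apply Lemma 4.2 $n$ times, each time dividing the current interval into $R$ parts that contain equally many of the intervals $[p_{k-1},p_k]$. We arrive at a single interval $I'=[p_{k-1},p_k]$ and a center $c$ with $\|W_n(c,I')\|_2\le\rho^n\Delta/2$.

By (4.10), $d_{t_k}\le2W_n(c,I')$. Thus $\|d_{t_k}\|_2\le\rho^n\Delta$, contrary to the choice of $t_k$. □

*Remark 4.1:* If $\Psi^i=T^i+Q^i$, then $O_r$ does not depend on $c$, and one subdivision suffices. For arbitrary $R$, select $R$ instants as in (4.10), and choose $r$ to satisfy the first inequality in (4.8). The proof of (4.9) can then be repeated on the same interval $I_r$, giving
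$$\|d_{t_r}\|_2\le\Delta\Big[\alpha^n+\frac{(32\Lambda K/R)^{1/2}}{1-\alpha}\Big].$$
Hence, under the hypotheses of Theorem 2, for any $n\geq1$ with $\alpha^n\le\epsilon/(2\Delta)$,
$$N(\epsilon)<(n+1)D\left\lceil\frac{128\Lambda K\Delta^2}{(1-\alpha)^2\epsilon^2}\right\rceil.$$
Additive algorithms therefore agree in time $O(K)$ at every fixed accuracy. □

## V. Games That Agree Slowly

We now prove Theorem 3. The players will run a counter with $n$ digits in base $m$, where $m$ is proportional to $K$. Each advance of a digit makes $m$ new unknowns relevant to the next digit, at an amplitude smaller by a factor close to $\alpha$. The private measurements are arranged so that only one unknown can be learned per step. Multiscale counters have been used for a different purpose in the study of swap regret [16], [17].

*Proof of Theorem 3:* Choose integers $b\ge2$ and $h\ge1$ with

$$1-1/b-2\alpha^h\ge\gamma. \tag{5.1}$$

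Put $B=8b(h+1)$, $m=2\lfloor K/B\rfloor$, and $M=m^n$. Then $m$ is even and $m>K/B$, so it suffices to treat $1\le t<M$. We first construct an ADA with $K_0=2mb(h+1)\le K/2$ processors, and convert it to a game at the end.

*Processors and information.* The processors are indexed by triples
$$(p,r,w)\in\{0,\dots,h\}\times\mathbb Z_{2m}\times\mathbb Z_b.$$
Those with a given $p$ form a *block*, and those with a given $(p,r)$ form a *group*.

Let the *keys* $\kappa_1,\dots,\kappa_M$ be independent and uniform on $\mathbb Z_b$. Put $\theta_t=\kappa_1+\cdots+\kappa_t$ and $\theta=(\theta_1,\dots,\theta_M)$. The $\theta_t$ are also independent and uniform. Let $H_t=\sigma(\theta_1,\dots,\theta_t)=\sigma(\kappa_1,\dots,\kappa_t)$.

At time $0$, processor $(p,r,w)$ observes all keys of odd index if $p=h$ and $r$ is odd. Otherwise it observes all keys of even index. The field $F^i_t$ is generated by these keys and $u_0,\dots,u_{t-1}$, with $u_0=0$.

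*The mapping.* Introduce *levels* $j=1,\dots,n$. Level $j<n$ is assigned to block $p(j)=j\bmod h$, and level $n$ alone to block $p(n)=h$. Put $\lambda=\gamma\alpha$ and $a_j=(1-\lambda^h)\lambda^{j-1}$ for $j\geq1$, so that

$$a_j+a_{j+h}+a_{j+2h}+\cdots=\lambda^{j-1}. \tag{5.2}$$

For $1\le q\le m^j$, give the pair $(j,q)$ the *date* $qm^{n-j}$ and the group $(p(j),q\bmod2m)$. Let $\chi_{j,q}\in\mathbb R^{K_0}$ vanish outside this group, and let its $w$th entry in the group be
$$1\{\theta_{qm^{n-j}}=w\}-1/b.$$
Since $m$ is even, the processors of this group hold the key whose index is the date of $(j,q)$.

For $0\le t<M$, let $q_j(t)=\lfloor t/m^{n-j}\rfloor$, $0\le j\le n$, and define the windows
$$A_j(t)=\{mq_{j-1}(t)+1,\dots,mq_{j-1}(t)+m\},\qquad 1\le j\le n.$$
Put

$$y_t=\sum_{j=1}^na_j\sum_{q\in A_j(t)}\chi_{j,q},\qquad z_{t,t'}=\sum_{j=1}^na_j\sum_{q\in A_j(t'),\ q\le q_j(t)}\chi_{j,q}. \tag{5.3}$$

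Thus $z_{t,t'}$ retains the terms of $y_{t'}$ of date at most $t$, so $z_{t,t'}=E[y_{t'}|H_t]$.

Distinct members of a window belong to distinct groups. Every entry of an inner sum in (5.3) therefore lies in $[-1/b,1-1/b]$. By (5.2), the same is true of $y_t$. The following property is proved in the Appendix.

*Lemma 5.1:* Let $s,s',t,t'\in\{0,\dots,M-1\}$, with $s'\in\{s-1,s\}$ and $t'\in\{t-1,t\}$. Then, for every $\theta$,
$$\|y_s-y_t\|\le\alpha\|z_{s,s'}-z_{t,t'}\|.\qquad\square$$

For each $\theta$, the assignment $z_{t,t'}\mapsto y_t$ on these points is therefore well defined and $\alpha$-Lipschitz. By McShane's theorem [18], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each entry in this way, and truncate it to $[-1/b,1-1/b]$. We obtain a max-norm contraction $\Phi(\cdot,\theta)$ of $\mathbb R^{K_0}$, of modulus $\alpha$, with

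$$\Phi(z_{t,t'},\theta)=y_t\qquad\text{for }0\le t<M,\ t'\in\{t-1,t\},\ t'\ge0. \tag{5.4}$$

Take $\Psi(u,\pi)=\int\Phi(u,\theta)\,\pi(d\theta)$. The synchronous algorithm is then $u^i_t=E[\Phi^i(u_{t-1},\theta)|F^i_t]$.

*The trajectory.* We claim that, for $1\le t<M$,

$$u_t=z_{t,t-1},\qquad\sigma(u_0,\dots,u_t)=H_t. \tag{5.5}$$

Note that $u_0=z_{0,0}$, and assume the claim for all positive times before $t$. By (5.4), $\Phi(u_{t-1},\theta)=y_{t-1}$. Also, $F^i_t$ is generated by $H_{t-1}$ and the keys of one parity. Consider a term of $y_{t-1}$ whose group contains $Pi$, and let $s$ be its date.

- If $s<t$, then $Pi$ knows $\theta_s$.
- If $s=t$, then $Pi$ holds $\kappa_t$, and hence knows $\theta_t$.
- If $s>t$, then $Pi$ holds the keys with the parity of $s$. The key $\kappa_{s-1}$ is not among these, nor among the generators of $H_{t-1}$. Thus $\theta_s$ is uniform given $F^i_t$, and the term has conditional mean zero.

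It follows that $u_t=z_{t,t-1}$, which is $H_t$-measurable. Since $t\in A_n(t-1)$, block $h$ of $u_t$ contains $a_n\chi_{n,t}$ and reveals $\theta_t$. This proves (5.5).

*The equilibrium.* Both parities occur among the processors, and the keys are independent. Hence $C_t=H_{t-1}$. The vector $z_{t-1,t-1}$ is $H_{t-1}$-measurable, and by (5.4),
$$E[\Phi(z_{t-1,t-1},\theta)|H_{t-1}]=E[y_{t-1}|H_{t-1}]=z_{t-1,t-1}.$$
By uniqueness of the fixed point, $g_t=z_{t-1,t-1}$. In block $h$, the difference $u_t-g_t$ equals $a_n\chi_{n,t}$. By (5.1),
$$d_t\ge(1-1/b)(1-\lambda^h)\lambda^{n-1}\ge\gamma\lambda^{n-1}=\gamma^n\alpha^{n-1}.$$

*The game.* Replace each processor by two players holding its keys, and denote the two action vectors by $u$ and $\tilde u$. Give the two copies of $Pi$ the costs
$$\tfrac12\big(u^i-\Phi^i(\tilde u,\theta)\big)^2\qquad\text{and}\qquad\tfrac12\big(\tilde u^i-\Phi^i(u,\theta)\big)^2.$$
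Give each of the remaining $K-2K_0$ players the even keys and half the square of its own action as cost. All actions start at zero.

This game is of the type in Example 2.1, with $L=\mu=1$. Both copies follow (5.5), the remaining players stay at zero, and the equilibrium under $C_t$ is $(g_t,g_t,0)$. Hence $d_t$ is unchanged. □

## VI. Concluding Remarks

For max-norm contractions in which memory enters through a conditional expectation or a posterior law, we have removed the additive structure and the invertibility condition from the agreement theorem of [6], replacing them with (3.1). We have also obtained mean square convergence under moment and growth conditions. Additivity does, however, govern the speed of agreement. Under A1–A5, an additive algorithm needs $O(K)$ steps at any fixed accuracy, whereas for a nonadditive one each further factor $\alpha$ in accuracy can cost a further factor $K$ in time.

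Several questions remain. Our bounds do not determine the order in $K$ at the values $\epsilon=\alpha^n$, nor the exact power of $1/\epsilon$ for a fixed number of processors. Theorem 3 concerns the algorithm (2.1), and does not exclude faster agreement with other messages. Finally, Theorem 2 uses perfect recall and requires the argument of each computation to become common information. We do not know how far these two requirements can be relaxed.

## Appendix

*Proof of Lemma 4.1:* The equation $\Psi^i(u,\pi)=w$ is equivalent to $\int\nabla_iJ^i(w,u^{-i},\theta)\,\pi(d\theta)=0$. This is linear in $\pi$, which proves A3.

For A4, put $f(w)=J^i(w,c^{-i},\theta)-J^i(0,c^{-i},\theta)$. Let $f_k$ be obtained from $f$ by integrating $\theta$ against its posterior given $G_k$. Then $f_k$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is minimized at $y_k$. Both $\Psi^i$ and $\nabla_iJ^i$ grow at most linearly in $u$, uniformly in their other argument, so all expectations below are finite.

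Fix indices $p\le q$. The process $Z_k=\nabla f_k(y_p)=E[\nabla f(y_p)|G_k]$, $p\le k\le q$, is a martingale. Strong convexity and smoothness give, respectively,
$$\mu|y_k-y_p|\le|Z_k|,\qquad|Z_q|^2\le2L\,[f_q(y_p)-f_q(y_q)].$$
By Doob's inequality,
$$E\max_{p\le k\le q}|y_k-y_p|^2\le\frac{8L}{\mu^2}\,E[f(y_p)-f(y_q)].$$
Sum over $(p,q)=(k_{r-1},k_r)$. The right side telescopes, and
$$E[f(y_0)-f(y_{k_R})]=E[f_{k_R}(y_0)-f_{k_R}(y_{k_R})]\le\frac L2\,E|y_{k_R}-y_0|^2.$$
This gives (4.1) with $\Lambda=4L^2/\mu^2$. □

*Proof of Lemma 5.1:* The case $s=t$ is trivial, so assume $s<t$. Since $q_0\equiv0$ and $q_n(t)=t$, there is a least level $l\in\{1,\dots,n\}$ with $q_l(s)<q_l(t)$.

For $j\le l$ we have $A_j(s)=A_j(t)$. Thus only levels $j>l$ contribute to $y_s-y_t$, each by at most $a_j$ in any entry. By (5.2),

$$\|y_s-y_t\|\le\lambda^l. \tag{A.1}$$

We next show that the inner sums of $z_{s,s'}$ and $z_{t,t'}$ at level $l$ differ. Put $\bar q=q_{l-1}(s)=q_{l-1}(t)$ and $q=q_l(t)$. Since $s\le t'\le t$, also $q_{l-1}(t')=\bar q$. Moreover,
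$$m\bar q\le q_l(s)<q<m\bar q+m,$$
so $\chi_{l,q}$ occurs in $z_{t,t'}$.

If $\chi_{l,q'}$ occurs in $z_{s,s'}$, then $m(\bar q-1)<q'\le q_l(s)$, because $q_{l-1}(s')\ge\bar q-1$. Hence $0<q-q'<2m$, and $\chi_{l,q'}$ lies in a different group from $\chi_{l,q}$. The two inner sums therefore differ.

Let $j\le l$ be the least level at which the inner sums differ. On any one group, an inner sum is either zero or a coordinate unit vector with $1/b$ subtracted from every entry. Two distinct vectors of this kind differ by at least $1-1/b$ in some entry. Besides $j$, only the levels $j+h,j+2h,\dots$ can contribute to this entry of $z_{s,s'}-z_{t,t'}$. By (5.2), their total contribution is at most $\lambda^{j+h-1}$ in absolute value. Using (5.1), we obtain

$$\|z_{s,s'}-z_{t,t'}\|\ge\lambda^{j-1}\big[(1-\lambda^h)(1-1/b)-\lambda^h\big]\ge\gamma\lambda^{l-1}. \tag{A.2}$$

Since $\lambda^l=\alpha\gamma\lambda^{l-1}$, the lemma follows from (A.1) and (A.2). □
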